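\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\NA}{\overline{\mathbb{N}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Counting the proofs of a random formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of $\eta$-long normal proofs, in minimal implicational logic, of a uniformly random formula over $k$ atoms. As the size grows, this number has a limit law, which gives an algebraic probability to each value. For fixed $m\ge 1$ and $k\to\infty$, the probability of having exactly $m$ proofs is asymptotic to $c_m k^{-\rho(m)}$. For finite $m$, the exponent $\rho(m)$ is polynomially equivalent to the space-bounded Kolmogorov complexity of $m$.
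\end{abstract}

\section{Introduction}

David and Zaionc \cite{DZ} compute the number of proofs of a formula as the least solution of a system of polynomial equations. They also observe that every such system comes from implicational formulae. A formula can thus be read as a program whose output is an integer or $\omega$. We ask what a random program of this kind outputs: how likely is a large random formula to have exactly $m$ proofs?

We answer this question for $\eta$-long normal proofs in minimal implicational logic. Over $k$ atoms, the probability converges to an algebraic number $\mu_k(m)$. For fixed $k\ge2$ and large finite $m$, it is exponentially small in the size of the shortest formula over these atoms that has $m$ proofs. For fixed $m\ge 1$ and $k\to\infty$, it is asymptotic to $c_mk^{-\rho(m)}$, where $c_m$ is an explicit rational number. The exponent is far from monotone. For large $k$, infinitely many proofs are three times as likely as three proofs, and nine proofs are much more likely than seven. We explain this irregularity by showing that, for finite $m$, $\rho(m)$ is polynomially equivalent to the space-bounded Kolmogorov complexity of $m$. We also determine its typical order, which is $\log m/\log\log m$, and prove a sharp lower bound.

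The counting problem for a given formula goes back to Ben-Yelles \cite{BY,Hin}. Hirokawa \cite{Hir} proved that deciding infiniteness is PSPACE-complete, and Esp\'irito Santo, Matthes and Pinto \cite{EMP} gave another counting method. Random implicational formulae were first studied by Moczurad, Tyszkiewicz and Zaionc \cite{MTZ}. The provable ones have density asymptotic to $1/k$ \cite{FGGZ}. The closest earlier result is due to Fournier, Gardy, Genitrini and Gittenberger \cite{FGGG}: a non-constant Boolean function whose shortest implicational formula has size $L$ is computed with probability of order $k^{-L-1}$. These works on random formulae concern properties that are invariant under logical equivalence, which the number of proofs is not. To our knowledge, its distribution has not been studied.

\section{The logic}

\subsection{Formulae and proofs}

Logarithms are in base 2 unless another base is shown. As in \cite{DZ}, we compute in $\NA=\N\cup\{\omega\}$, with $0\cdot\omega=0$.

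\begin{defn}
Formulae are built from atoms with $\to$. We write $A_1,\dots,A_p\to a$ for $A_1\to(\cdots\to(A_p\to a))$, where $a$ is an atom and $p\ge0$. We identify this formula with the plane tree whose root is labelled $a$ and whose immediate subtrees are the \emph{premises} $A_1,\dots,A_p$.
\begin{enumerate}
\item The \emph{size} $|A|$ is the number of nodes of $A$. Its \emph{rank} is the largest depth of a node, the root having depth 0. A node is \emph{even} or \emph{odd} according to its depth.
\item $A_{\le d}$ is the formula made of the nodes of depth at most $d$.
\item The number of \emph{repetitions} $\rep(A)$ is $|A|$ minus the number of distinct atoms of $A$. Removing nodes cannot increase it.
\end{enumerate}
\end{defn}

\begin{defn}
A \emph{goal} is a pair $\Gamma\vdash B$, where the context $\Gamma$ is a finite multiset of formulae, named by distinct variables. Let $B=B_1,\dots,B_p\to a$ and $\Gamma'=\Gamma,x_1:B_1,\dots,x_p:B_p$. A \emph{proof} of $\Gamma\vdash B$ is a term
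$$\lambda x_1\dots\lambda x_p.\,(y\ t_1\dots t_q)$$
where $y:C_1,\dots,C_q\to a$ is in $\Gamma'$ and each $t_i$ is a proof of $\Gamma'\vdash C_i$. We denote by $\#(g)\in\NA$ the number of proofs of the goal $g$, up to renaming of bound variables. We write $\#(A)$ for $\#(\vdash A)$.
\end{defn}

These are the $\eta$-long normal proofs. The fairness conditions of \cite{DZ} are vacuous for them. For a function $f$ from goals to $\NA$ we set, with the notation above,
$$(\Phi f)(\Gamma\vdash B)=\sum_{(C_1,\dots,C_q\to a)\in\Gamma'}\ \prod_{i=1}^q f(\Gamma'\vdash C_i).$$
The equations of \cite{DZ} then read $\#=\Phi\#$.

\medskip
\noindent{\bf Remark}

A proof is a tree of \emph{steps}, one for each use of the definition. The \emph{body} of a step is the term $(y\ t_1\dots t_q)$. In a proof of $\vdash A$, each step has a \emph{conclusion}, which is the even node of $A$ being proved, and a \emph{head}, which is the odd node giving the type of $y$. These two nodes have the same label, called the \emph{atom of the step}.

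The head of a step is a child of the conclusion of this step or of an earlier step on its branch. The conclusions of the steps that immediately follow are the children of the head. By induction:
\begin{itemize}
\item[$(*)$] Every proper ancestor of the head of a step is the conclusion (if it is even) or the head (if it is odd) of a step on the branch leading to that step, the step itself included.
\end{itemize}

\begin{defn}
A node of $A$ is \emph{useful} if it is the conclusion or the head of a step in some proof of $A$. A formula is \emph{reduced} if all its nodes are useful.
\end{defn}

\subsection{Random formulae}

\begin{defn}
\begin{enumerate}
\item $\mathcal F_k$ is the set of formulae over the atoms $a_1,\dots,a_k$, and $F_{k,n}$ is a uniformly random element of size $n$ of $\mathcal F_k$. For $S\subseteq\NA$ let
$$\mu_k(S)=\lim_{n\to\infty}\Pr(\#(F_{k,n})\in S).$$
We write $\mu_k(m)$ for $\mu_k(\{m\})$.
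\item For $m\in\NA$, $\ell_k(m)$ is the least size of a formula of $\mathcal F_k$ with exactly $m$ proofs.
\item $\rho(m)$ is the least number of repetitions of a formula, over any atoms, with exactly $m$ proofs.
\end{enumerate}
\end{defn}

The last two numbers exist: $a,\dots,a\to a$ with $m$ premises has $m$ proofs, and $a,(a\to a)\to a$ has infinitely many.

\begin{thm}\label{law}
Let $k\ge1$.
\begin{enumerate}
\item The limit $\mu_k(S)$ exists for every $S\subseteq\NA$, and $\mu_k$ is a countably additive probability on $\NA$.
\item For each $m\in\NA$, the formulae of $\mathcal F_k$ with exactly $m$ proofs form a regular tree language, and $\mu_k(m)$ is an algebraic number.
\end{enumerate}
\end{thm}

\begin{thm}\label{fixed}
Fix $k\ge2$. As the integer $m$ tends to infinity,
$$-\log\mu_k(m)=\Theta(\ell_k(m))$$
and
$$-\log\mu_k(\{m'\in\N : m'\ge m\})=\Theta\left(\Big(\frac{\log m}{\log\log m}\Big)^{1/(k-1)}\right).$$
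The implied constants depend on $k$.
\end{thm}

In particular, for $k\ge 2$, the sum $\sum_{m\in\N}m^{\ep}\mu_k(m)$ diverges for every $\ep>0$.

\begin{thm}\label{large}
Fix a non-empty set $S\subseteq\NA\setminus\{0\}$ and let $r=\min_{m\in S}\rho(m)$. As $k\to\infty$,
$$\mu_k(S)=\frac{c_S}{k^{r}}+O\Big(\frac1{k^{r+1}}\Big),\qquad\text{where}\quad c_S=\sum_R\frac{|R|}{2^{|R|-1}}.$$
The sum is over the reduced formulae $R$, up to renaming of atoms, such that $\rep(R)=r$ and $\#(R)\in S$. It is finite and non-empty.
\end{thm}

\subsection{Programs}

\begin{defn}
A \emph{machine} is a deterministic Turing machine with a two-way read-only binary input tape, a work tape and a write-only output tape. Let $K,s\ge4$. A machine \emph{prints $m$ from $K$ bits in space $s$} if, on some input of length at most $K$, it outputs the binary expansion of $m$ and halts, having used at most $s$ work cells. We denote by $\KS_M(m)$ the least possible value of $K+s$ for the machine $M$.
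\end{defn}

A machine $M$ is \emph{optimal} if, for each machine $M'$, $\KS_M$ is bounded by a polynomial in $\KS_{M'}$. The usual universal machines are optimal. For them, $\KS_M$ is, up to a polynomial, the space-bounded Kolmogorov complexity of \cite{ABK}.

\begin{thm}\label{prog}
\begin{enumerate}
\item For each machine $M$ there is a constant $c$ with the following property. If $M$ prints the integer $m$ from $K$ bits in space $s$, then $m$ is the number of proofs of a formula of rank at most 3 and of size at most
$$\frac K{\log K}\Big(1+c\,\frac{\log\log K}{\log K}\Big)+s^c.$$
\item There are a machine $U$ and a constant $c$ such that $U$ prints each integer $m\ge2$ from $r\log r+cr$ bits in space $r^c$, where $r=\rho(m)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{kolm}
Let $m$ range over the integers $\ge2$.
\begin{enumerate}
\item If $M$ is optimal, each of $\rho(m)$ and $\KS_M(m)$ is bounded by a polynomial in the other.
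\item We have $\rho(m)\le(1+o(1))\log m/\log\log m$. For each $\ep>0$, the integers such that $\rho(m)\le(1-\ep)\log m/\log\log m$ have natural density 0.
\end{enumerate}
\end{cor}

\section{Proof of the main results}

\subsection{The idea of the proofs}

If a formula over $k$ atoms has finitely many proofs, their branches have at most $k$ steps. It follows that, from depth $2k$ on, a subformula matters only up to logical equivalence. We combine this with the finiteness of the number of equivalence classes and with the local limit of random trees. This gives theorems \ref{law} and \ref{fixed}.

When $k$ is large, each repetition near the root costs a factor $1/k$. A formula with $m$ proofs then typically consists of a cheapest such formula together with hypotheses that are never used. This gives theorem \ref{large}.

For theorem \ref{prog}, we use the context of a goal as the memory of a computation. We arrange that each correct evaluation has exactly one proof.

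Several of these tools have been used for densities before. Finiteness of the number of equivalence classes is used in \cite{Kos}, repetitions in \cite{Koz,FGGG}, and local limits in \cite{BM}.

\subsection{Some preliminary results}

The first lemma is the pumping argument of Ben-Yelles (see \cite[chapter 8]{Hin}).

\begin{lem}\label{pump}
$\#(A)=\omega$ iff some proof of $A$ has two steps with the same atom on one branch.
\end{lem}
\begin{proof}
If there is no such proof, branches have bounded length and each step offers finitely many choices, so $\#(A)$ is finite. Otherwise let $u$ and $u'$ be the bodies of the two steps, with $u'$ inside $u$. They have the same atomic type. If bound variables are named apart, the free variables of $u$ are available at $u'$. Replacing $u'$ by a copy of $u$ gives a larger proof with the same property, and we can iterate.
\end{proof}

\begin{lem}\label{iter}
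Let $f_0(g)=\omega$ if the goal $g$ is provable and $f_0(g)=0$ otherwise. Let $f_{j+1}=\Phi f_j$. If $A$ has at most $k$ atoms, then $\#(A)=f_k(\vdash A)$. If moreover $\#(A)$ is finite, then $\#(A)=(\Phi^k0)(\vdash A)$.
\end{lem}
\begin{proof}
The expansion of $f_k(\vdash A)$ is a sum over the partial proofs in which the first $k$ levels of steps are carried out and the goals of the next level are left open. Those without an open goal contribute 1 each. They are the proofs with at most $k$ steps on each branch, and their number is $(\Phi^k0)(\vdash A)$.

Each of the others contributes $\omega$ if it can be completed, and 0 otherwise. If one of them can be completed, some proof has a branch with $k+1$ steps, so $\#(A)=\omega$ by lemma \ref{pump}. If none can, all the proofs have been counted.
\end{proof}

We use Diego's theorem \cite{Die}: for each $k$, the set $\mathcal F_k$ has finitely many classes for logical equivalence, that is, mutual derivability in minimal logic.

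\begin{defn}
Fix $k$ and an integer $\tau\ge1$. For $x,y\in\NA$, write $x\approx y$ if $x=y$ or if both are finite and at least $\tau$. We define equivalences $\equiv_d$ on $\mathcal F_k$.
\begin{enumerate}
\item $\equiv_0$ is logical equivalence.
\item Two multisets of formulae are \emph{$d$-similar} if, for each class of $\equiv_d$, their numbers of members in this class are related by $\approx$.
\item $A\equiv_{d+1}B$ if $A$ and $B$ have the same root label and their multisets of premises are $d$-similar.
\end{enumerate}
\end{defn}

\begin{lem}\label{cong}
Each $\equiv_d$ is a congruence for $\to$ with finitely many classes. If $A\equiv_{2k}B$, then $\#(A)\approx\#(B)$.
\end{lem}
\begin{proof}
The relation $\approx$ is compatible with sums and products. Moreover, if $n\approx n'$ are integers, then $x^n\approx x^{n'}$ for all $x\in\NA$, because $2^\tau\ge\tau$.

The number of classes is finite by Diego's theorem and induction. The relation $\equiv_1$ refines $\equiv_0$, since the order and the multiplicities of the premises do not matter for logical equivalence. By induction, $\equiv_{d+1}$ refines $\equiv_d$. The formula $A\to B$ is obtained by adding the premise $A$ to $B$, and $d$-similarity is preserved by multiset union. Hence each $\equiv_d$ is a congruence.

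We now show, by induction on $j$, that
$$f_j(\Gamma\vdash A)\approx f_j(\Delta\vdash B)$$
whenever $A\equiv_{2j}B$ and $\Gamma,\Delta$ are $\max(2j-1,0)$-similar. For $j=0$, one goal is provable iff the other is.

For $j+1$, the formulae $A$ and $B$ have the same root label. The contexts $\Gamma'$ and $\Delta'$, obtained by adding their premises, are $(2j+1)$-similar. Let $H\in\Gamma'$ and $H'\in\Delta'$ with $H\equiv_{2j+1}H'$. They have the same root label and $2j$-similar premises. Group these premises by classes of $\equiv_{2j}$. The induction hypothesis and the remark on powers show that the products attached to $H$ and $H'$ in $\Phi f_j$ are related by $\approx$. Grouping the hypotheses by classes of $\equiv_{2j+1}$ gives the same for the two sums.

We conclude by lemma \ref{iter}.
\end{proof}

\begin{lem}\label{repl}
Let $A\in\mathcal F_k$. Replacing subtrees rooted at depth $2k$ by logically equivalent formulae of $\mathcal F_k$ does not change $\#(A)$.
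\end{lem}
\begin{proof}
By induction on $d$, each subtree rooted at depth $2k-d$ is related by $\equiv_d$ to its image. This holds for every $\tau$, so lemma \ref{cong} gives equality.
\end{proof}

\subsection{The infinite formula}

We call a random integer \emph{geometric} if it equals $j\ge0$ with probability $2^{-j-1}$. Its mean is 1. Let $G$ be the Galton--Watson tree in which each node has a geometric number of children. It is almost surely finite. Each plane tree with $n$ nodes has probability $2^{1-2n}$, so $G$ conditioned on its size is uniform.

Kesten's tree $T$ consists of an infinite path from the root, the \emph{spine}, to which finite trees are attached. Each spine node receives, on each side of its spine child, a geometric number of copies of $G$. All these choices are independent.

We use the following standard fact (\cite{Kes} and \cite[sections 5 and 7]{Jan}). Let $G_n$ be a uniform plane tree with $n$ nodes, and let $t$ be a finite tree with $z_d(t)$ nodes at depth $d$. Then
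\begin{equation}\label{kesten}
\lim_{n\to\infty}\Pr((G_n)_{\le d}=t)=\Pr(T_{\le d}=t)=z_d(t)\Pr(G_{\le d}=t).
\end{equation}

Let $T^k$ be $T$ with independent uniform labels in $\{a_1,\dots,a_k\}$. There are countably many possible truncations. So, for each $d$, the law of $(F_{k,n})_{\le d}$ converges in total variation to that of $T^k_{\le d}$.

\begin{lem}\label{mom}
For each $d$ there is $\theta>0$ such that $\E\exp(\theta|T_{\le d}|)<\infty$.
\end{lem}
\begin{proof}
Let $Z_i=z_i(T)$. Given $Z_i$, the number $Z_{i+1}-1$ is a sum of $Z_i+1$ independent geometric integers. Thus $\E e^{\theta Z_{i+1}}=e^\theta\,\E(2-e^\theta)^{-Z_i-1}$ for small $\theta$. By induction each $Z_i$ has a finite exponential moment. By H\"older's inequality, so has $Z_0+\dots+Z_d$.
\end{proof}

Call a truncation $B$ at depth $d$ \emph{decisive} if all the formulae $A\in\mathcal F_k$ with $A_{\le d}=B$ have the same number of proofs. This number is then $\#(B)$.

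\begin{lem}\label{dec}
Almost surely, $T^k_{\le d}$ is decisive for all large $d$. In particular, $\#(T^k_{\le d})$ has an eventual value, which we denote by $N_k$.
\end{lem}
\begin{proof}
For each spine node, consider the event that one of its children is a leaf with the same label as that node. These events are independent and have the same positive probability. So, almost surely, one of them occurs at a node $u$ of depth at least $2k$.

Let $d$ exceed the depth of every node of the finite trees attached to $u$ and to its ancestors. Two formulae with truncation $T^k_{\le d}$ can differ only inside the subtree rooted at $u$. In both formulae this subtree is provable, because its root label is one of its premises. Their corresponding subtrees at depth $2k$ are therefore logically equivalent, and lemma \ref{repl} applies.
\end{proof}

\subsection{Proof of theorem \ref{law}}

Let $\ep_d$ be the probability that $T^k_{\le d}$ is not decisive. By the convergence of the truncations,
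$$\limsup_{n\to\infty}\big|\Pr(\#(F_{k,n})\in S)-\Pr(N_k\in S)\big|\le2\ep_d.$$
By lemma \ref{dec}, $\ep_d\to0$. Hence $\mu_k$ is the law of $N_k$, which proves item 1.

For item 2, take $\tau>m$ if $m$ is finite, and $\tau=1$ if $m=\omega$. By lemma \ref{cong}, the set of formulae with $m$ proofs is a union of classes of the finite congruence $\equiv_{2k}$. It is therefore regular.

The generating functions of the classes, by size, satisfy
$$y_C(z)=n_Cz+\sum_{(C'\to C'')=C}y_{C'}(z)\,y_{C''}(z),$$
where $n_C$ is the number of atoms in the class $C$. This is a proper polynomial system, so its solution is algebraic over $\Q(z)$ (see \cite[chapter VII]{FS}). Thus the generating function $y$ of the formulae with $m$ proofs is algebraic.

The generating function of all the formulae is $Y(z)=(1-\sqrt{1-4kz})/2$. The ratio of the coefficients of $y'$ and $Y'$ tends to $\mu_k(m)$, and $Y'(z)\to\infty$ as $z$ increases to $1/(4k)$. It follows that $h=y'/Y'$ tends to $\mu_k(m)$ at that point. Choose a non-zero polynomial $P$ over $\Q$, not divisible by $4kz-1$, such that $P(z,h(z))=0$. Then $P(1/(4k),\cdot)$ is a non-zero rational polynomial that vanishes at $\mu_k(m)$. \qed

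\subsection{Proof of theorem \ref{fixed}}

By Diego's theorem there is $\delta$ such that every formula of $\mathcal F_k$ is equivalent to one of size at most $\delta$. Lemmas \ref{repl} and \ref{dec} give $\ell_k(N_k)\le\delta|T_{\le2k}|$. By lemma \ref{mom} there are $C,\theta>0$ such that, for all $L$,
\begin{equation}\label{up}
\Pr(\ell_k(N_k)\ge L)\le Ce^{-\theta L}.
\end{equation}

For the converse, let $0<m<\omega$. Let $A\in\mathcal F_k$ have $m$ proofs, size $L=\ell_k(m)$ and root label $a$. We claim that there are an even node $v$ and an atom $b$ with the following property: adding at $v$, as a new first premise, any formula $X$ with root label $b$ leaves the number of proofs unchanged. By $(*)$, it is enough to show that the root of $X$ is never a head.
\begin{itemize}
\item If the root is the only even node of $A$, take it as $v$ and take $b\ne a$. The old premises are atoms. Each proof thus has a single step, whose head is one of them.
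\item Otherwise let $v$ be an even node other than the root, and let $b=a$. Suppose that some proof has steps whose head is the root of $X$. None of them is the first step. Fix a proof $\lambda\vec x.u$ of $A$. On each branch that contains such a step, replace the body of the earliest one by $u$. Then erase the abstractions corresponding to $X$. We get a proof of $A$ with the atom $a$ twice on a branch, which contradicts lemma \ref{pump}.
\end{itemize}
If $Y_n$ is the number of formulae of size $n$, there are $Y_{n-L}/k$ choices of $X$ that give size $n$. Since $Y_{n-1}/Y_n\to1/(4k)$, we obtain
\begin{equation}\label{low}
\mu_k(m)\ge k^{-1}(4k)^{-\ell_k(m)}.
\end{equation}

There are finitely many formulae of each size, so $\ell_k(m)\to\infty$. The first estimate of the theorem now follows from (\ref{up}) and (\ref{low}). They also show that the left side of the second estimate is $\Theta(L_m)$, where $L_m=\min\{\ell_k(m') : m\le m'<\omega\}$. It remains to estimate $L_m$.

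Let $A\in\mathcal F_k$ have size $L\ge2$ and finitely many proofs. By lemma \ref{pump}, a branch has at most $k$ steps, and their conclusions are distinct nodes. So each step has at most $L$ hypotheses to choose from, and a proof has at most $1+L+\dots+L^{k-1}\le2L^{k-1}$ steps. Hence $\log\#(A)\le2L^{k-1}\log L$.

Conversely, consider the formula with root $a_k$ whose premises are $t$ copies of $a_1$ and, for each $i<k$, the formula $a_i,\dots,a_i\to a_{i+1}$ with $t$ premises. It has size $k(t+1)$ and $t^{t^{k-1}}$ proofs. Thus $L_m=\Theta((\log m/\log\log m)^{1/(k-1)})$. \qed

\subsection{Proof of theorem \ref{large}}

A \emph{full part} of a tree is a set of nodes that contains the root, the parent of each of its other nodes, and all the children of its odd nodes. A full part $R$ of a formula $A$ is itself a formula. Up to unused abstractions, the proofs of $R$ are exactly the proofs of $A$ whose heads lie in $R$.

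\begin{lem}\label{red}
Let $A$ be provable. Its useful nodes form a full part $A^\circ$, which is reduced and has as many proofs as $A$. Every reduced formula $R$ has at most $\rep(R)$ atoms and at most $2\rep(R)$ nodes.
\end{lem}
\begin{proof}
The useful nodes form a full part by $(*)$, and all the heads lie in it. In a reduced formula each atom labels both an even node and an odd node, so it occurs at least twice.
\end{proof}

\begin{lem}\label{shallow}
If $\rep(A_{\le2r+1})\le r$, then $\#(A)=\#(A_{\le2r})=\#(A_{\le 2r+1})$.
\end{lem}
\begin{proof}
Suppose that a proof of $A$ has a head of depth greater than $2r$, and take the first such step on a branch. The conclusions up to and including this step have depth at most $2r$, so its head has depth $2r+1$. By $(*)$, this head and its $r$ odd proper ancestors each carry the label of an even node of depth at most $2r$. This gives $r+1$ repetitions in $A_{\le2r+1}$, a contradiction.

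So all the heads lie in the full part $A_{\le2r}$. The same argument applies to $A_{\le2r+1}$.
\end{proof}

\begin{lem}\label{emb}
Let $R$ be a plane tree with $n$ nodes, all of depth less than $d$. The expected number of full parts of $T_{\le d}$ with the shape of $R$ is $n2^{1-n}$.
\end{lem}
\begin{proof}
An even node of $R$ with $i$ children has $i+1$ gaps before, between and after them. There are $n$ gaps in all. A tree with a marked full part of shape $R$ is obtained, in a unique way, by inserting a sequence of trees in each gap.

Consider the probability that $G_{\le d}$ is the resulting tree. The nodes and edges of $R$ contribute the factor $2^{1-2n}$. A gap with $j$ trees contributes $2^{-j}=2\cdot2^{-j-1}$ times the probabilities of these trees, truncated where they reach depth $d$. The product is therefore $2^{1-n}$ times the probability of getting this filling when each gap independently receives a geometric number of copies of $G$.

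By (\ref{kesten}), the required expectation is $2^{1-n}$ times the mean number of nodes at depth $d$ for such a random filling. Each gap receives one tree on average, and each tree has on average one node at depth $d$. This mean is thus $n$.
\end{proof}

We now prove the theorem. By lemma \ref{red}, the sum defining $c_S$ is finite and non-empty. Let $d=2r+1$, $B=T^k_{\le d}$ and $V=|B|$. The law of $V$ does not depend on $k$, and all its moments are finite by lemma \ref{mom}.

Fix the shape $T_{\le d}$ and draw the labels one at a time. Each label repeats an earlier one with conditional probability at most $V/k$. Taking a union over the sets of $r+1$ nodes and then the expectation over the shape, we get
$$\Pr(\rep(B)>r)\le\E(V^{2r+2})\,k^{-r-1}.$$
If $\rep(B)\le r$, then $N_k=\#(B)$ by lemma \ref{shallow}. If $\#(B)\in S$, then $\rep(B)\ge r$ by the definition of $r$. Hence
$$\mu_k(S)=\Pr\big(\#(B)\in S\text{ and }\rep(B)=r\big)+O(k^{-r-1}).$$

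For a fixed shape, this event depends only on the partition of the nodes according to their labels. Let $J$ be the number of partitions for which it holds. They have $V-r$ blocks, so $J\le V^{2r}$. Each has probability
$$k^{-V}\prod_{i=0}^{V-r-1}(k-i),$$
which lies between $k^{-r}(1-V^2/k)$ and $k^{-r}$. Thus $\mu_k(S)=\E(J)k^{-r}+O(k^{-r-1})$.

Take one of these $J$ partitions. Since $\#(B^\circ)\in S$, we have $\rep(B^\circ)=r=\rep(B)$. Therefore each node outside $B^\circ$ is alone in its block.

Conversely, take a formula $R$ of the sum and a full part of $T_{\le d}$ with its shape. Copy the partition of $R$ onto this part, and put each other node alone in its block. These other nodes cannot be useful, so $B^\circ=R$ and $\#(B)=\#(R)\in S$.

Hence $J$ is the sum, over these formulae $R$, of the number of full parts with the shape of $R$. Since $|R|\le2r<d$, lemma \ref{emb} gives $\E(J)=c_S$. \qed

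\subsection{From programs to formulae}

We prove item 1 of theorem \ref{prog}. The construction adapts Statman's coding of quantified Boolean formulae \cite{Sta} so that proofs are unique. It stores the input by the method of Lupanov \cite{Lup}.

We may assume that $K$ is large, since a constant can be absorbed in $s^c$. Let $\pi=\pi_0\pi_1\dots$ be the input, extended by zeros. Let $w=\lceil\log K\rceil$ and $t=s+w$.

\medskip
\noindent{\em The digits of $m$}

Since $M$ halts, it makes $2^{O(t)}$ moves. So $m<2^{2^n}$ for some $n=O(t)$. Given $i<2^n$, the coefficient of $2^i$ in $m$ is found in space $O(t)$: run $M$ once to count its output symbols, and once more to select the right one.

We express this computation as in \cite{SM}. For configurations $X,X'$, written with $O(t)$ bits, let $P_0(X,X')$ say that $X'$ is $X$ or its successor. Let $P_{j+1}(X,X')$ be
$$\exists Y\,\forall Z,Z'\,\big[\big((Z,Z')=(X,Y)\vee(Z,Z')=(Y,X')\big)\Rightarrow P_j(Z,Z')\big].$$
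After $O(t)$ iterations we get a formula of size $t^{O(1)}$ for reachability, in which $P_0$ occurs once. To express $P_0$ we need the length of the input, which is a constant of $O(w)$ bits, and the bit under the input head. For the latter we quantify a tuple $z$ of $w$ variables that holds its address, and we use a predicate $D(z)$ with value $\pi_z$.

We obtain a quantified Boolean formula $\varphi(i_0,\dots,i_{n-1})$ of size $t^{O(1)}$ such that, with $i=\sum_j i_j2^j$,
$$m=\sum_{i<2^n}\varphi(i)\,2^i.$$
It is built from variables and from $D(z)$, always with the same tuple $z$, by means of $\neg$, $\wedge$ and $\forall$. We assume that no variable is bound twice, or is both free and bound.

\medskip
\noindent{\em Assignments}

We build a context $\Gamma$. Each Boolean variable $x$ gets two atoms $x^0$ and $x^1$, which are not the root of any formula of $\Gamma$. For a partial assignment $\sigma$, let $[\sigma]$ be the context made of the atoms $x^{\sigma(x)}$, and let
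$$\val_\sigma(A)=\#(\Gamma,[\sigma]\vdash A).$$
Then $\val_\sigma(x^\ep)$ is 1 if $\sigma(x)=\ep$, and 0 otherwise. If $x$ is not in the domain of $\sigma$, then $\val_\sigma(x^\ep\to a)=\val_{\sigma,x:=\ep}(a)$. All the values below follow from these two facts and from $\#=\Phi\#$.

\medskip
\noindent{\em Storing the input}

Split the address $z$ as $(y,x)$, where $x$ consists of the $\lceil3\log w\rceil$ low bits. This cuts $\pi$ into blocks of some length $b$, with $w^3\le b<2w^3$. Let $q=\lfloor w-8\log w\rfloor$. Cut $\{0,\dots,b-1\}$ into $p=\lceil b/q\rceil$ intervals $I_1,\dots,I_p$ of length at most $q$. Write $\langle x=\xi\rangle$ for the list of atoms saying that the tuple $x$ has value $\xi$, and similarly for $y$. Let $v$ be a new Boolean variable.

For each $j\le p$ and each word $u\in\{0,1\}^{I_j}$, take a new atom $H_{j,u}$. For each $\xi<b$, put in $\Gamma$
$$\langle x=\xi\rangle\to H_{j,u}\quad\text{if }\xi\notin I_j,\qquad
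\langle x=\xi\rangle,\,v^{u_\xi}\to H_{j,u}\quad\text{if }\xi\in I_j.$$
Take new atoms $H$, $D^0$ and $D^1$. For each value $\eta$ of $y$, let $u_1,\dots,u_p$ be the pieces of block number $\eta$ of $\pi$. Put in $\Gamma$
$$\langle y=\eta\rangle,H_{1,u_1},\dots,H_{p,u_p}\to H\quad\text{if }\eta b<K,\qquad
\langle y=\eta\rangle,\,v^0\to H\quad\text{otherwise.}$$
Finally put in $\Gamma$ the two formulae $(v^\ep\to H)\to D^\ep$, for $\ep=0,1$.

Suppose that $\sigma$ is defined on $z$ and $v$. Then $\val_\sigma(H_{j,u})$ is 1 if $\sigma(x)\notin I_j$ or $u_{\sigma(x)}=\sigma(v)$, and 0 otherwise. So $\val_\sigma(H)$ is 1 if $\pi_{\sigma(z)}=\sigma(v)$, and 0 otherwise. Consequently, if $\sigma$ is defined on $z$ but not on $v$, then $\val_\sigma(D^\ep)$ is 1 if $\pi_{\sigma(z)}=\ep$, and 0 otherwise.

The formulae with a root $H_{j,u}$ have total size $O(p\,2^q\,b\log w)=O(K/w^2)$. In the formulae with root $H$, the atoms $H_{j,u}$ have at most
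$$(K/b+1)(b/q+1)=K/q+O(K/w^2)$$
occurrences. The other atoms have $O(w2^w/b)=O(K/w^2)$ occurrences in them. The size of this part of $\Gamma$ is thus $K/q+O(K/w^2)$.

\medskip
\noindent{\em Evaluating $\varphi$}

Each occurrence $\psi$ of a subformula of $\varphi$ gets two atoms $\psi^0$ and $\psi^1$. For a variable and for $D(z)$, they are the atoms already defined. Otherwise they are new, and we put in $\Gamma$, according to the form of the subformula,
\begin{align*}
\psi^{1-\ep}&\to(\neg\psi)^\ep &&\text{for }\ep\in\{0,1\},\\
\psi^\ep,\ \chi^{\ep'}&\to(\psi\wedge\chi)^{\ep\ep'}&&\text{for }\ep,\ep'\in\{0,1\},\\
(x^0\to\psi^\ep),\ (x^1\to\psi^{\ep'})&\to(\forall x\,\psi)^{\ep\ep'}&&\text{for }\ep,\ep'\in\{0,1\}.
\end{align*}
Here $\ep\ep'$ is a product. Let $\sigma$ be defined exactly on the free variables of $\varphi$ and on the variables bound above $\psi$. Then $\val_\sigma(\psi^\ep)$ is 1 if $\psi$ has value $\ep$ under $\sigma$, and 0 otherwise. This follows by induction on $\psi$. Indeed, in each line, exactly one formula has all its premises of value 1, and every other formula has a premise of value 0.

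\medskip
\noindent{\em Summing the digits}

Take new atoms $Q_j$ and $S_j$ for $j\le n$. Put in $\Gamma$ two copies of $Q_0$, the formula $\varphi^1\to S_n$ and, for each $j<n$, the three formulae
$$Q_j,Q_j\to Q_{j+1},\qquad (i_j^0\to S_{j+1})\to S_j,\qquad Q_j,(i_j^1\to S_{j+1})\to S_j.$$
The value of $Q_j$ is $2^{2^j}$. Therefore
$$\#(\Gamma\vdash S_0)=\sum_{i<2^n}\varphi(i)\prod_{j<n}\big(2^{2^j}\big)^{i_j}=m.$$

The formula with premises $\Gamma$ and root $S_0$ has $m$ proofs and rank at most 3. Its size is $K/q+O(K/w^2)+(s+w)^{O(1)}$. Since $q=\log K-O(\log\log K)$ and $w^{O(1)}=O(K/w^2)$, this is the required bound. \qed

\subsection{From formulae to programs}

We prove item 2 of theorem \ref{prog}. By lemma \ref{red} there is a reduced formula $R$ with $m$ proofs, $r$ repetitions, at most $r$ atoms and at most $2r$ nodes. Since $m\ge2$, we have $r\ge2$.

We describe the shape of $R$ with at most $4r$ bits. With at most $2r$ more bits we mark the first occurrence of each atom. Each of the $r$ other nodes needs $\lceil\log r\rceil$ bits for its label. This makes $r\log r+O(r)$ bits.

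From this description, $U$ computes $(\Phi^r0)(\vdash R)$, which is $m$ by lemma \ref{iter}. The contexts that arise have at most $2r^2$ hypotheses. So this quantity unfolds into an expression made of 0, 1 and binary sums and products, of some depth $h=r^{O(1)}$. A subexpression is named by its path from the root, and its main operation is found from this path in polynomial space. Its value has $O(2^h)$ binary digits.

A given digit of the sum or of the product of two integers can be computed in space logarithmic in their length, here $O(h)$. The machine does not store the operands, but recomputes one of their digits whenever it is needed. At most one computation is suspended at each of the $h$ levels, so the total space is $r^{O(1)}$. \qed

\begin{proof}[Proof of corollary \ref{kolm}]
Item 1 follows from theorem \ref{prog}, because $\rep(A)\le|A|$. The upper bound in item 2 comes from the machine that copies its input. By item 2 of the theorem, at most $2^{r\log r+O(r)}$ integers satisfy $\rho(m)\le r$. For $r=(1-\ep)\log X/\log\log X$, with $0<\ep<1$, this is at most $X^{1-\ep+o(1)}=o(X)$.
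\end{proof}

The corollary gives the largest and the typical values of $\rho$. The next proposition gives the smallest ones.

\begin{prop}\label{max}
Let $\gamma(i)=\lfloor3^{3^{(i-2)/3}}\rfloor$. For each integer $m\ge1$, we have $m\le\gamma(\rho(m)-1)$. Hence $\rho(m)\ge3+3\log_3\log_3m$ for each integer $m\ge2$. Equality holds when $m=3^{3^j}$ with $j\in\N$.
\end{prop}
\begin{proof}
The sequence $\gamma(0),\gamma(1),\dots$ begins with $1,2,3,4,9,27$ and is strictly increasing. We have $\gamma(i)^d\le\gamma(i+d)$, because $d\le3^{d/3}$ for every $d\in\N$.

Let $R$ be a reduced formula. For each of its atoms $x$, let $n_x\ge1$ be the number of odd nodes labelled $x$, and let $d_x$ be their total number of children. Then
\begin{equation}\label{ab}
\rep(R)=1+\alpha+\beta,\qquad\text{where }\alpha=\sum_x(n_x-1)\text{ and }\beta=\sum_xd_x.
\end{equation}
For a set $X$ of atoms of $R$, let $W(X)=\sum_{x\in X}(n_x-1+d_x)$.

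Assume that $\#(R)$ is finite. Consider a step, with goal $g$ and atom $x$, in a proof of $R$. Let $X$ be the set of atoms of $R$ other than those of the earlier steps on its branch. By lemma \ref{pump}, $x\in X$. We show that $\#(g)\le\gamma(W(X))$ by induction on $|X|$.

The conclusions on the branch are distinct nodes, so each odd node provides at most one hypothesis. If a hypothesis can begin a proof of $g$, its subgoals occur in a proof of $R$, with the set $X\setminus\{x\}$. Each of them therefore has at most $y=\gamma(W(X\setminus\{x\}))$ proofs. Since $y\ge1$, we have $y^i+y^j\le y^{i+j}+1$ for all $i,j\in\N$. Summing over the $n_x$ odd nodes labelled $x$, we get
$$\#(g)\le y^{d_x}+n_x-1\le\gamma(W(X)).$$
At the first step this gives $\#(R)\le\gamma(\rep(R)-1)$. The two inequalities follow by lemma \ref{red}.

Finally, consider the formula with root $b_j$ whose premises are three copies of $b_0$ and the formulae $b_i,b_i,b_i\to b_{i+1}$ for $i<j$. It has $3j+3$ repetitions and $3^{3^j}$ proofs.
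\end{proof}

\section{Examples}

Let $R$ be reduced, with root label $a$, and let $\alpha,\beta$ be as in (\ref{ab}). We use the following observations.
\begin{enumerate}
\item If $\alpha=0$, two subproofs with the same atom have the same head and thus, by induction, the same number of steps. So no atom is repeated on a branch, each step is forced, and $\#(R)=1$. This uniqueness result is known (see \cite{Aot}).
\item If $\alpha=1$ and $\#(R)$ is finite, a goal whose atom has two possible heads has at most two proofs. Every other step is forced, so $\#(R)$ is a power of 2.
\item If $\beta\le1$ and $\#(R)$ is finite, each proof is determined by its last head. This head is one of the $\alpha+1$ odd leaves, so $\#(R)=\alpha+1$.
\item If $\beta=2$ and $\#(R)$ is finite, there are two cases. If two odd nodes have one child each, proofs are paths and $\#(R)\le\prod_xn_x\le2^\alpha$. If one odd node has two children, it is labelled $a$. Then $\#(R)=u+yz$, where $u=n_a-1$ and where $y,z\le\alpha+1-u$ count the leaves available for the two children.
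\end{enumerate}

\noindent{\bf Example 1}

Proposition \ref{max} and the formula $a,\dots,a\to a$ give $\rho(m)=m$ for $1\le m\le5$. By the observations, for $m\le3$ this formula is the only one in the sum of theorem \ref{large}.

For $m=4$, the other possibility is $\alpha=1$, $\beta=2$, $u=0$ and $y=z=2$. It gives the formula $b,b,(b,b\to a)\to a$, with three possible orders of the premises. So the constant is $5/16+3\cdot6/32=7/8$.

Infinitely many proofs require $\alpha\ge1$ and $\beta\ge1$, so $\rho(\omega)=3$. When $\alpha=\beta=1$, they also require that the two even nodes have the same label. This leaves three formulae, all of size 4:
$$a,(a\to a)\to a,\qquad(a\to a),a\to a,\qquad((a\to a)\to a)\to a.$$
Thus, as $k\to\infty$,
$$\mu_k(1)\sim\frac1k,\quad\mu_k(2)\sim\frac3{4k^2},\quad\mu_k(3)\sim\frac1{2k^3},\quad\mu_k(\omega)\sim\frac3{2k^3},\quad\mu_k(4)\sim\frac7{8k^4}.$$
The finite values $m\ge4$ have total probability $O(k^{-4})$. So, among the formulae with at least three proofs, the proportion that have infinitely many tends to $3/4$.

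\medskip
\noindent{\bf Example 2}

The formulae $b,b,(b,b,b\to a)\to a$ and $b,b,b,(b,b\to a)\to a$ have 8 and 9 proofs. Together with proposition \ref{max}, they give $\rho(8)=\rho(9)=5$.

A reduced formula with 7 proofs and at most 5 repetitions would have $\alpha\ge2$ by observations 1 and 2. Observation 3 then forces $\alpha=\beta=2$, and observation 4 excludes this case. On the other hand,
$$a,\,b,\,b,\,(b,(b\to b)\to a)\to a$$
has $1+2\cdot3=7$ proofs and 6 repetitions. Hence $\mu_k(7)=\Theta(k^{-6})$, whereas $\mu_k(8)$ and $\mu_k(9)$ are $\Theta(k^{-5})$.

\medskip
\noindent{\bf Example 3}

A balanced tree of products prints $n!$ from the binary expansion of $n$ in space $O(\log^2n)$. By theorem \ref{prog}, some formula of rank at most 3 and of size $(\log n)^{O(1)}$ has exactly $n!$ proofs. So $\rho(n!)\le(\log n)^{O(1)}$. By corollary \ref{kolm}, all but a vanishing proportion of the integers $m\le n!$ have $\rho(m)=(1+o(1))\,n$.

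\end{document}
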